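# Smoothed complexity of graph cut segmentation with a connectivity prior

Claude

*Autonomous unpublished manuscript*

## Abstract

*Minimizing a graph cut energy subject to two pixels being connected in the foreground is NP-hard. We ask whether this hardness survives a small random change of the data terms. Our model is "shading": all data terms in a block of pixels receive a common random offset. We consider grids of fixed dimension, with bounded pairwise weights, in which interacting pixels also count as adjacent for connectivity. The problem is NP-hard already on the 8-connected 2D grid. Nevertheless, under arbitrarily faint shading with large enough blocks, a variant of DijkstraGC finds the global minimum in expected time $n^{1+o(1)}$, whatever the underlying image.*

*Under the same adjacency assumption, the algorithm solves every instance on every graph in time $2^{O(\sqrt n\log n)}$. The assumption cannot be dropped from the smoothed result: in 3D, with 26-neighbor interactions and 6-connectivity, the problem stays hard under shading. The results are theoretical, and the constants are large.*

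## 1. Introduction

Vicente, Kolmogorov and Rother [17] proposed to recover thin parts of an object by letting the user click a pixel that must be connected to it. They showed that the resulting problem, called **P1**, is NP-hard. Yet their heuristic, DijkstraGC, was optimal on every test problem for which they could certify an optimum. They named speed as its main drawback.

**Precision of the data** The data terms of a segmentation energy are log-likelihood ratios estimated from a few brush strokes. A slow drift in illumination or in the prior odds changes them slightly. It is therefore natural to ask whether the hard instances of P1 need their data terms to be exact.

**Our approach** P1 is defined by two graphs, one carrying the pairwise terms and one defining connectivity. The answer depends on how they are related.

Suppose that the first graph is contained in the second. A minimal optimal segmentation can then be cut along breadth-first layers into conditionally independent pieces. Dijkstra's algorithm becomes exact if it remembers one thin layer at a time.

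On grids with bounded pairwise weights, we prove that random block offsets make thin layers frequent. The offsets may be arbitrarily faint if the blocks are large enough. This gives an exact algorithm with almost linear expected running time, in any fixed dimension. Without the containment, we construct 3D instances whose hardness survives shading.

The experiments in [17] mostly pair 8-neighbor interactions with 4-connectivity. That combination is not covered by our algorithm, whereas 8-neighbor interactions with 8-connectivity are.

**Related work** Connectivity priors have been treated by linear programming relaxation [14], and by restricting connections to a precomputed tree [16]. Polynomial exact algorithms are known when there are no pairwise terms [17], and for planar cut problems with a few terminals and no data terms [6, 9]. Duan [8] gave an $O(\log n)$-approximation on general graphs for a cut problem that corresponds to P1 with equal graphs and nonnegative data terms. We know of no earlier smoothed analysis of P1, and no earlier subexponential exact algorithm for it on general graphs.

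Smoothed analysis is due to Spielman and Teng [15]. We use the bounded-density model of Beier and Vöcking [5], applied to blocks. Correlation decay was used for unconstrained problems with random costs in [10]. The guarantee of being optimal for a nearby instance appears, for Potts models, in [13].

Our probabilistic argument belongs to the theory of the random field Ising model [11, 3]. Exponential decay of boundary influence is known there for the homogeneous nearest-neighbor model in 2D [7, 1]. We borrow two devices from [3, 2]: differentiating the energy gap between two boundary conditions, and passing from one good scale to a percolation estimate. Choosing a thin layer by averaging goes back to Baker [4].

## 2. Problem formulation

Let $\mathcal V$ be a set of $n$ nodes. We identify a labeling $x\in\{0,1\}^{\mathcal V}$ with its foreground $X$. Up to a constant, every submodular pairwise energy has the form

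$$E(X)=\sum_{p\in\mathcal V}a_px_p+\sum_{pq\in\mathcal E}w_{pq}|x_p-x_q|,\qquad w_{pq}\ge0. \tag{1}$$

We are also given a connectivity graph $(\mathcal V,\mathcal F)$ and two nodes $s,t$ in the same component of it.

**P1** *Minimize $E(X)$ over sets $X$ that contain an $\mathcal F$-path from $s$ to $t$.*

In a *grid instance*, $\mathcal V$ is a box in $\mathbb Z^d$ and every edge of $\mathcal E\cup\mathcal F$ joins nodes at distance 1. Distances in $\mathbb Z^d$ are always $\ell^\infty$ distances. We let $\lambda$ be an upper bound on the weights $w_{pq}$. The terms $a_p$ are unrestricted.

**Theorem 1.** *P1 is NP-hard on 2D grid instances in which $\mathcal E=\mathcal F$ is the 8-neighborhood and $\lambda=5$.*

To *shade* a grid instance, tile $\mathbb Z^d$ with cubes of side $R$, called *blocks*. For each block $B$, add a random offset $\xi_B$ to $a_p$ for all $p\in B$. The offsets are independent. The graphs and the unshaded energy are fixed before the offsets are drawn. Running times count arithmetic operations.

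**Theorem 2.** *For every $d\ge2$ and $0<\alpha<1$ there is a constant $C$ with the following property. Consider a grid instance with $\mathcal E\subseteq\mathcal F$, shaded by offsets whose densities are at most $1/\varepsilon$, where*

$$\varepsilon\ge C\lambda R^{-\alpha}. \tag{2}$$

*Then P1 on the shaded instance can be solved exactly in expected time $n\cdot2^{O(\sqrt{\log n}\,\log\log n)}$. The implied constants depend only on $d,\alpha,R$. The nodes $s,t$ may be chosen after the shading, and one run gives the optimal value for every $t$.*

For example, the offsets may be uniform on $[-\varepsilon/2,\varepsilon/2]$. Every $\varepsilon>0$ satisfies (2) once $R$ is large enough. The algorithm is correct for every outcome; only its running time is random.

An algorithm can also add these uniform offsets itself. This gives a statement about unshaded instances.

**Corollary.** *Fix $d$, $\lambda$ and $\varepsilon>0$. For every grid instance with $\mathcal E\subseteq\mathcal F$, one can find in expected time $n^{1+o(1)}$ a feasible $X$ such that $E(X)\le E(Y)+\varepsilon|X\triangle Y|$ for all feasible $Y$.*

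Polynomial dependence on $\lambda/\varepsilon$ is not to be expected. The energies in Theorem 1 are integers, so offsets smaller than $1/n$ cannot make a suboptimal segmentation optimal.

The next result needs neither a grid nor randomness.

**Theorem 3.** *If $\mathcal E\subseteq\mathcal F$, then P1 can be solved in time $2^{O(\sqrt n\log n)}$.*

Finally, the containment is needed in Theorem 2.

**Theorem 4.** *Fix $R$ and a rational $\varepsilon>0$. There is a polynomial-time map from Max-Cut instances to 3D grid instances, with $\mathcal E$ the 26-neighborhood, $\mathcal F$ the 6-neighborhood and $\lambda=1/2$, with the following property. If the offsets have mean zero and $|\xi_B|\le\varepsilon$, then with probability at least $0.9$ every optimal segmentation of the shaded instance encodes a maximum cut.*

**Monotonicity** We use the following standard consequences of submodularity. Fix the labels outside a set $W$. Among the optimal labelings of $W$ there is a smallest one, and a maxflow computation finds it. It depends only on the labels of the $\mathcal E$-neighbors of $W$, and it is nondecreasing in these labels. Its restriction to $W'\subseteq W$ is the smallest optimal labeling of $W'$ given all other labels.

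Let $\mathrm{cl}(A)$ be the smallest minimizer of $E$ among supersets of $A$. Put

$$f(A)=E(\mathrm{cl}(A)),\qquad Z=\mathrm{cl}(\varnothing).$$

Thus $Z$ is the ordinary graph cut solution. The function $f$ is nondecreasing. By monotonicity, $A\subseteq\mathrm{cl}(A')$ implies $\mathrm{cl}(A)\subseteq\mathrm{cl}(A')$.

## 3. Algorithms

Throughout this section $\mathcal E\subseteq\mathcal F$. Section 3.1 gives the algorithm and proves Theorem 3. Section 3.2 bounds its running time on grids in terms of a computable statistic of the instance.

### 3.1. DijkstraGC with memory

DijkstraGC keeps one path for each node and evaluates $f$ on the whole path. Our variant, shown in Fig. 1, keeps a small set $S$ together with each node, and evaluates $f$ on one step at a time.

> **parameters:** $h$, and on grids also $r$
>
> - A *state* is a pair $(p,S)$ with $p\in S\subseteq\mathcal V$ and $|S|\le h$. On grids, $S$ must lie within distance $r$ of $p$.
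> - Every $\mathcal F$-path $Q$ from $p$ to $p'$ with at most $h$ edges gives a *move* from $(p,S)$ to $(p',S')$. Its length is $f(S\cup Q\cup S')-f(S)\ge0$.
> - Use Dijkstra's algorithm to find a shortest sequence of moves from $(s,\{s\})$ to $(t,\{t\})$.
> - Output the union of $\mathrm{cl}(\{s\})$ and the sets $\mathrm{cl}(S\cup Q\cup S')$ of these moves.

Figure 1. **DijkstraGC with memory.**

**Lemma 1.** *The output is feasible, and its energy is at most $f(\{s\})$ plus the total length of the moves.*

*Proof.* The paths $Q$ join $s$ to $t$. Let $U$ be the union formed before some move, and let $U'=\mathrm{cl}(S\cup Q\cup S')$. Both sets contain $S$, so $E(U\cap U')\ge f(S)$. Submodularity gives $E(U\cup U')\le E(U)+E(U')-f(S)$. Now sum over the moves. ∎

**Layers** If $P$ is an $s$–$t$ path in an optimal solution, then $\mathrm{cl}(P)$ is optimal too. It contains $Z$ and is contained in that solution. Let $X$ be inclusion-minimal among the optimal solutions containing $Z$. Then $X=\mathrm{cl}(P)$ for every $s$–$t$ path $P$ in $X$.

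Let $\ell(v)$ be the length of a shortest $\mathcal F$-path from $s$ to $v$ inside $X$, or $\infty$ if there is none. Fix a shortest path $P=(p_0,\dots,p_L)$ from $s$ to $t$ in $X$. We may assume $L\ge1$. The *layers*

$$Y_i=\{p_i\}\cup\{v\in X\setminus Z:\ell(v)=i\},\qquad 0\le i\le L,$$

are pairwise disjoint, and $Y_0=\{s\}$.

**Lemma 2.** *Suppose that any $h$ consecutive indices in $\{0,\dots,L\}$ include an $i$ for which $(p_i,Y_i)$ is a state. Then the output is optimal.*

*Proof.* Choose such indices $0=i_0<\dots<i_k<L$ with all gaps, including $L-i_k$, at most $h$. Move along $P$ through the states $(p_{i_j},Y_{i_j})$, and then to $(t,\{t\})$.

Consider the move leaving $(p_i,S)$, where $S=Y_i$. Let $A'=S\cup Q\cup S'$ be its set, and let $A$ be the union of $\{s\}$ and the sets of all earlier moves. Both $A$ and $A'$ contain $S$ and lie in $X$. We have $\ell\le i$ on $A$ and $\ell\ge i$ on $A'$. The closures of $S$, $A$, $A'$ and $A\cup A'$ all lie between $Z\cup S$ and $X$.

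The nodes of $X\setminus(Z\cup S)$ form a lower part, where $\ell<i$, and an upper part, where $\ell>i$. No edge of $\mathcal F$ joins the two parts, and hence no edge of $\mathcal E$ does. So, on sets between $Z\cup S$ and $X$, the energy is a function of the lower labels plus a function of the upper labels. The set $A$ constrains only the lower labels, and $A'$ only the upper ones. Therefore

$$f(A\cup A')-f(A)=f(A')-f(S).$$

The right side is the length of the move, so the lengths telescope. The final union contains $P$ and lies in $X$. Hence the total length is $E(X)-f(\{s\})$, and Lemma 1 finishes the proof. ∎

*Proof of Theorem 3.* Take $h=\lceil\sqrt n\rceil$ and impose no radius. Among any $h$ layers, one has at most $n/h\le h$ nodes, so Lemma 2 applies. There are $n^{O(h)}$ states and moves, and each length takes two maxflow computations. ∎

### 3.2. Grids with few sensitive nodes

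For $W\subseteq\mathcal V$, let $X^+(W)$ and $X^-(W)$ be the smallest minimizers of $E$ when all labels outside $W$ are fixed to 1 and to 0, respectively. Their *disagreement set* is

$$D(W)=W\cap\bigl(X^+(W)\setminus X^-(W)\bigr).$$

Monotonicity gives $X^-(W)\subseteq Z\subseteq X^+(W)$. It also gives $D(W')\cap W\subseteq D(W)$ whenever $W\subseteq W'$.

Fix an integer $K$, to be chosen in section 4. Let $\Lambda(B)$ consist of the nodes in blocks at most $K$ steps from the block $B$, diagonal steps included. It has at most $M=((2K+1)R)^d$ nodes.

A node $v\in B$ is *sensitive* if $v\in D(\Lambda(B))$. A *cluster* is a connected component of the sensitive nodes, where nodes at distance 1 are adjacent. Let $\sigma$ be the least power of 4 with $\sigma\ge100M^2$ that satisfies:

**(∗)** *Every ball of radius $\sigma^2$ centered at a node contains at most $\sigma$ nodes belonging to clusters of size greater than $\sqrt\sigma$.*

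The condition holds once $\sigma\ge n$, so $\sigma$ exists. It implies that no cluster has more than $\sigma$ nodes.

**Lemma 3.** *Let $A\subseteq\mathcal V$ and $v\in\mathrm{cl}(A)\setminus Z$.*

*(a) If $v$ is not sensitive, it is joined to $A$ by an $\mathcal F$-path in $\mathrm{cl}(A)$ with at most $M$ edges.*

*(b) If $v$ is sensitive, some $\mathcal F$-path in $\mathrm{cl}(A)$ leads from $v$ to $A$ or to an insensitive node of $\mathrm{cl}(A)\setminus Z$. All its nodes, except possibly the last, are in the cluster of $v$.*

*Proof.* For a set $W\ni v$, let $G$ be the $\mathcal E$-component of $v$ in $(\mathrm{cl}(A)\setminus Z)\cap W$. If $G$ misses $A$, then all ones is the smallest optimal labeling of $G$ given the other labels of $\mathrm{cl}(A)$. Moreover, every $\mathcal E$-neighbor of $G$ in $\mathrm{cl}(A)$ lies in $Z$ or outside $W$.

(a) Take $W=\Lambda(B)$, where $v\in B$. If $G$ misses $A$, all these neighbors belong to $X^+(W)$, so $G\subseteq X^+(W)$ by monotonicity. Since $v$ is not sensitive, $v\in X^-(W)\subseteq Z$, a contradiction. Hence $G$ meets $A$. The path exists because $|G|\le M$ and $\mathcal E\subseteq\mathcal F$.

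(b) Take $W$ to be the cluster of $v$. We are done if $G$ meets $A$. Otherwise, if all the neighbors above were in $Z$, monotonicity would give $G\subseteq Z$. So one of them lies in $\mathrm{cl}(A)\setminus Z$ and outside the cluster. Being adjacent to the cluster, it is insensitive. ∎

In particular, every node of $\mathrm{cl}(A)\setminus Z$ is joined to $A$ inside $\mathrm{cl}(A)$ by at most $M+\sigma$ edges.

**Lemma 4.** *Put $r=2(M+\sigma)$ and $h=6(2M+3)^d\sqrt\sigma$. Every layer $Y_i$ lies within distance $r$ of $p_i$. Among any $\sqrt\sigma$ consecutive layers, one has at most $h$ nodes.*

*Proof.* Apply Lemma 3 with $A=P$, so that $\mathrm{cl}(A)=X$. If $v\in Y_i$ is joined to $p_j$ by $k$ edges inside $X$, then $|i-j|\le k$, because $\ell$ changes by at most 1 along an edge. So $v$ is within distance $2k$ of $p_i$. This proves the first claim.

Now consider $\sqrt\sigma$ consecutive layers. They contain $\sqrt\sigma$ nodes of $P$. They lie in a ball of radius $r+\sqrt\sigma\le\sigma^2$, so by (∗) at most $\sigma$ of their nodes belong to clusters larger than $\sqrt\sigma$.

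Every remaining node $v$ is joined to some $p_j$ by at most $M+\sqrt\sigma$ edges, as in Lemma 3. The index $j$ therefore takes at most $3\sqrt\sigma+2M\le4\sqrt\sigma$ values. Furthermore, $v$ or a node of its cluster is within distance $M+1$ of $p_j$. Each $j$ thus accounts for at most $(2M+3)^d\sqrt\sigma$ nodes.

The total is at most $6(2M+3)^d\sigma$. Dividing by $\sqrt\sigma$ gives the second claim. ∎

**Proposition 1.** *For fixed $d,K,R$, a grid instance with $\mathcal E\subseteq\mathcal F$ can be solved in time $n\log n\cdot2^{O(\sqrt\sigma\log\sigma)}$.*

*Proof.* Two maxflow computations of constant size per block identify the sensitive nodes. They also give the label in $Z$ of every insensitive node. One further computation per cluster completes $Z$. We find $\sigma$ by testing (∗) for successive powers of 4. All this takes time $n\sigma^{O(1)}$.

Run the algorithm with the parameters of Lemma 4. By Lemma 2 its output is optimal. There are $n\cdot2^{O(\sqrt\sigma\log\sigma)}$ states and moves.

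Every set $A$ that is evaluated has diameter $O(\sigma)$. By Lemma 3, $\mathrm{cl}(A)$ agrees with $Z$ at distance more than $M+\sigma$ from $A$. So $\mathrm{cl}(A)\setminus Z$ and $f(A)-f(\varnothing)$ can be obtained from a maxflow computation on $\sigma^{O(1)}$ nodes. Dijkstra's algorithm and the assembly of the output then fit within the stated time. ∎

Neither $\sigma$ nor the graph of states depends on $s$ or $t$. One run from $(s,\{s\})$ therefore gives the optimal values for all $t$.

## 4. The effect of shading

It remains to show that $\sigma$ is logarithmic in $n$, apart from an exponential tail. Put

$$m=\left\lceil\frac{d-1}{1-\alpha}\right\rceil,\qquad K=2^{m+1}-1.$$

### 4.1. A single block

Call a block *bad* if it contains a sensitive node.

**Lemma 5.** *For every $q>0$ there is $C=C(d,\alpha,q)$ such that, under (2), each block is bad with probability at most $q$.*

*Proof.* Fix a block $B$. A *contour* is the set of nodes at a given positive distance from $B$. For $1\le j\le K$, *shell* $j$ is the union of the $R$ contours at distances $(j-1)R+1,\dots,jR$. It consists of the nodes in blocks exactly $j$ steps from $B$. No edge jumps over a contour.

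An *annulus of order $k$* is a union of $2^{k+1}-1$ consecutive shells. For an annulus $\mathcal A$, put

$$c(\mathcal A)=\min_\Gamma|D(\mathcal A)\cap\Gamma|,$$

where $\Gamma$ ranges over its contours. This number depends only on the offsets inside $\mathcal A$. Let $c_k$ be the largest value of $\mathbb E\,c(\mathcal A)$ over annuli of order $k$. Bounding the size of a contour gives

$$c_0\le2d\,((2K+1)R)^{d-1}.$$

We claim that

$$c_{k+1}\le\frac{4\cdot3^d(2K+1)^d\,\lambda}{\varepsilon R}\;c_k. \tag{3}$$

Write an annulus $\mathcal A$ of order $k+1$ as $\mathcal A_1\cup\Sigma\cup\mathcal A_2$, where $\Sigma$ is its middle shell and $\mathcal A_1,\mathcal A_2$ have order $k$. Condition on all offsets outside $\Sigma$. Choose contours $\Gamma_1,\Gamma_2$ attaining $c(\mathcal A_1)$ and $c(\mathcal A_2)$. Let $W\supseteq\Sigma$ be the set of nodes strictly between them.

Let $y^\pm$ be the labeling of $\Gamma_1\cup\Gamma_2$ that agrees with $X^\pm(\mathcal A_i)$ on $\Gamma_i$. These two labelings do not depend on the offsets in $\Sigma$. They differ at $c=c(\mathcal A_1)+c(\mathcal A_2)$ nodes.

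Let $U^\pm$ be the smallest optimal labeling of $W$ given $y^\pm$. By monotonicity, both $X^+(\mathcal A)$ and $X^-(\mathcal A)$ lie between $y^-$ and $y^+$ on the two contours. Hence

$$U^-\subseteq U^+,\qquad D(\mathcal A)\cap W\subseteq U^+\setminus U^-.$$

Let $e^\pm$ be the minimum, given $y^\pm$, of the sum of the terms of (1) that involve a node of $W$. Changing one boundary label changes this sum by at most $3^d\lambda$. So, for all values of the offsets in $\Sigma$,

$$|e^+-e^-|\le3^d\lambda c.$$

Take a block $B'$ of $\Sigma$ and vary only its offset. Then $e^\pm$ is piecewise linear in $\xi_{B'}$, with slope $|U^\pm\cap B'|$ except at finitely many points. Consequently

$$\int_{\mathbb R}|(U^+\setminus U^-)\cap B'|\,d\xi_{B'}\le2\cdot3^d\lambda c.$$

The density of $\xi_{B'}$ is at most $1/\varepsilon$. So the conditional expectation of $|D(\mathcal A)\cap B'|$ is at most $2\cdot3^d\lambda c/\varepsilon$.

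The shell $\Sigma$ has at most $(2K+1)^d$ blocks, and $c(\mathcal A)\le|D(\mathcal A)\cap\Sigma|/R$. Summing over blocks and using $\mathbb E\,c\le2c_k$ proves (3).

Under (2), the factor in (3) is at most $C_1/(CR^{1-\alpha})$, where $C_1=4\cdot3^d(2K+1)^d$. Since $m(1-\alpha)\ge d-1$, the powers of $R$ multiply to at most 1, and

$$c_m\le2d(2K+1)^{d-1}(C_1/C)^m.$$

This is at most $q$ for large $C$.

The annulus of order $m$ is $\Lambda(B)\setminus B$. By Markov's inequality, with probability at least $1-q$ one of its contours avoids its disagreement set, and hence avoids $D(\Lambda(B))$. Then $X^+(\Lambda(B))$ and $X^-(\Lambda(B))$ agree on this contour, and therefore everywhere inside it. So $B$ is not bad. ∎

### 4.2. The whole image

*Proof of Theorem 2.* Apply Lemma 5 with $q=(4\cdot9^d)^{-(2K+1)^d}$.

Whether $B$ is bad depends only on the offsets in $\Lambda(B)$. Any $b$ blocks include at least $b/(2K+1)^d$ whose sets $\Lambda$ are disjoint: take the largest class of block coordinates modulo $2K+1$. So any $b$ given blocks are all bad with probability at most $(4\cdot9^d)^{-b}$.

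Suppose that (∗) fails, with a power of 4 denoted $u$ in place of $\sigma$, for a given ball. Then at most $\sqrt u$ clusters meeting the ball together contain at least $u$ nodes. The blocks meeting these clusters form a family of $b\ge u/R^d$ bad blocks. This family has at most $\sqrt u$ connected components, each containing a block that meets the ball.

To specify such a family, choose:

- a root block meeting the ball for each component, in at most $\sqrt u\,(2u^2+1)^{d\sqrt u}$ ways;
- the component sizes, in at most $2^b$ ways;
- a walk around a spanning tree of each component, in at most $9^{db}$ ways.

Summing over $b$ and over the $n$ balls gives

$$\Pr(\sigma>u)\le2n\sqrt u\,(2u^2+1)^{d\sqrt u}\,2^{-u/R^d}\le n\,2^{-u/(2R^d)}$$

for all sufficiently large powers $u$ of 4. If also $u\ge4R^d\log_2n$, then $\Pr(\sigma=4u)\le2^{-u/(4R^d)}$.

These values of $\sigma$ contribute only a constant to $\mathbb E\,2^{O(\sqrt\sigma\log\sigma)}$, because the exponent is sublinear in $\sigma$. The remaining values are $O(\log n)$ and contribute $2^{O(\sqrt{\log n}\log\log n)}$. Proposition 1 completes the proof. ∎

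## 5. Hardness results

Both reductions start from unweighted Max-Cut, which is NP-hard [12]. The input graph has vertices $1,\dots,\nu$ and at least one edge. Number the ordered pairs $(u,v)$ of adjacent vertices by $j=1,\dots,N$.

Assign each vertex to the *upper* or the *lower* side. A pair $(u,v)$ is *satisfied* if $u$ is upper and $v$ is lower. The number of satisfied pairs is the size of the cut.

A *forbidden* pixel has a unary term, of polynomial size, so large that no optimal solution contains it. All terms not mentioned below are zero.

### 5.1. The 8-connected grid

*Proof of Theorem 1.* An *arc* from $p$ to $q$ is the term

$$5x_p(1-x_q)=\tfrac52(x_p-x_q)+\tfrac52|x_p-x_q|.$$

A *chain* is a sequence of pixels in which consecutive ones are joined by arcs in both directions.

Divide the image into $2\times2$ cells. Call a pixel even or odd according to the sum of its coordinates. The even pixels of a row of cells form a horizontal zigzag of diagonal neighbors. The odd pixels of a column of cells form a vertical zigzag. Horizontal and vertical zigzags cross without sharing a pixel.

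There are $2N+1$ rows of cells: an upper band of $N$ rows, a middle row, and a lower band of $N$ rows. The columns of cells are grouped as $J_0,G_1,J_1,\dots,G_\nu,J_\nu$. Each *junction* $J_i$ has $N$ columns, and each *gate* $G_i$ has $H=5N$ columns. The terms are as follows.

- **Posts.** The vertical zigzag in column $j$ of $J_i$ is a chain, called post $(i,j)$. One of its pixels costs 3.
- **Bars.** In each column of a gate, the part of the vertical zigzag in each band is a chain, called a bar. One of its pixels costs 1. Every even pixel in that column and band has an arc to a bar pixel in its cell.
- **Links.** In row $j$ of each band, a part of the horizontal zigzag is a chain, called a link through $G_i$. It runs from the right even pixel in the cell of post $(i-1,j)$ to the left even pixel in the cell of post $(i,j)$. Its two ends have arcs to these posts, within their cells.
- **Rewards.** One pixel of each link has unary term $-3$. For $j=(u,v)$, this is changed to $-5$ in row $j$ for the upper link through $G_u$ and the lower link through $G_v$.
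- **Middle row.** It is forbidden inside the gates. The nodes $s$ and $t$ are even pixels of this row in $J_0$ and $J_\nu$.

We show that the optimum is $\nu H-k^*$, where $k^*\ge1$ is the maximum cut size.

Given a maximum cut, choose in gate $G_i$ the band named by the side of vertex $i$, and label all its bars 1. For each satisfied $j$, label 1 all posts $(i,j)$ and the links of row $j$ in the chosen bands. Also label 1 the even pixels of the middle row in $J_0$ and $J_\nu$. This connects $s$ to $t$ and violates no arc. Each satisfied $j$ contributes $3(\nu+1)-3\nu-4=-1$, so the energy is $\nu H-k^*$.

Conversely, take an optimal solution. A band of a gate is *open* if each of its $H$ columns contains a foreground pixel. An $s$–$t$ path crosses every gate within one band, so every gate has an open band. In each column of an open band, the bar and the arcs into it cost at least 1.

A post is *lit* if it contains a foreground pixel; it then costs at least 3. A link is *active* if it is entirely foreground and both its posts are lit. If a link is not active, its reward, its chain and its two end arcs have a nonnegative sum. An active link makes its band open.

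Choose one open band in each gate. This assigns sides to the vertices. The bars and links of the other band have a nonnegative total: either none of its links is active, or its bars pay $H=5N$, which covers all its rewards. The chosen bars pay at least $\nu H$.

For each $j$, group the lit posts into maximal runs joined by active links of the chosen bands. A run has one more post than it has links. It therefore contributes at least $3-2\beta$, where $\beta\le2$ counts its links with reward 5. A negative contribution requires $\beta=2$. This can happen for only one run, and only if $j$ is satisfied. So the energy is at least $\nu H-k^*$. ∎

### 5.2. Interactions that do not connect

*Proof of Theorem 4.* Let $T\ge3$ be an integer chosen below, and put $x_j=j(T+4)$. For $1\le i\le2\nu$, take the line

$$\{(x,4i,0):0\le x\le x_{N+1}\}.$$

Vertex $u$ owns the *upper* line $2u-1$ and the *lower* line $2u$.

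Join the two lines of each vertex at both ends by segments in the $y$-direction. Join line $2u$ to line $2u+1$ in the same way, at the right end for odd $u$ and at the left end for even $u$. These segments, including their endpoints, are the *connectors*. They form $\nu+1$ components in sequence, and the two lines of vertex $u$ join component $u-1$ to component $u$. Put $s$ in the first component and $t$ in the last.

For each $j=(u,v)$, reroute two lines between $x=x_j$ and $x=x_j+T-1$. In the plane $x=x_j$, with coordinates $(y,z)$:

- the lower line of $u$ turns from $(4i,0)$ to $(4i,2)$ and then to $(0,2)$, where $i=2u$;
- the upper line of $v$ turns from $(4i,0)$ to $(4i,-2)$, then to $(-1,-2)$ and then to $(-1,1)$, where $i=2v-1$.

Both then run in the $x$-direction, and return by the same turns in the plane $x=x_j+T-1$. This creates $T$ *contacts* $\{(x,0,2),(x,-1,1)\}$. The pixels of a contact are 26-neighbors, but distinct lines are never 6-adjacent.

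For each contact $\{p,q\}$, add the term

$$\max(x_p,x_q)=\tfrac12\bigl(x_p+x_q+|x_p-x_q|\bigr).$$

Give connector pixels the unary term $-2\varepsilon$, and add $2\varepsilon$ to the unary terms of all other line pixels. Add a further cost to one such pixel on the shorter line of each vertex, so that these added costs total the same on its two lines. Forbid all remaining pixels.

After shading, labeling a connector pixel 1 lowers the energy, and labeling any other line pixel 1 raises it. An optimal solution thus consists of the connectors and exactly one whole line for each vertex. This assigns sides to the vertices.

The contacts of pair $j$ cost nothing if $j$ is satisfied, and cost $T$ otherwise. So the energy of such a solution is a constant, minus $T$ times the cut size, plus the shading summed over the chosen lines.

A line has $O(N(T+\nu))$ pixels, and at most $R^3$ of them lie in any one block. Its shading has mean zero and variance $O(\varepsilon^2R^3N(T+\nu))$. By Chebyshev's inequality, for a suitable $T$ polynomial in $\nu$, with probability at least $0.9$ every line has shading of absolute value below $T/(2\nu)$. The shading then changes the difference between two solutions by less than $T$. Every optimal solution therefore gives a maximum cut. ∎

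## 6. Conclusions and Future Work

On grids with bounded pairwise weights and $\mathcal E\subseteq\mathcal F$, the NP-hardness of P1 is fragile. Faint random offsets on large enough blocks allow exact minimization in almost linear expected time. In 3D, allowing interactions that do not connect makes the hardness robust. The choice of connectivity graph thus affects the complexity of the problem as well as the shape of its solutions.

The constants in our analysis are far too large for practice, and we have not tested smaller values of $h$ and $r$. We have also not settled the 2D case with 8-neighbor interactions and 4-connectivity.

Theorem 2 covers independent pixel noise ($R=1$) only when that noise is strong. However, sections 3.2 and 4.2 use only the conclusion of Lemma 5 and the independence of distinct blocks. They apply unchanged to any other noise with these two properties.
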